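# Short Candidate Lists for Multipath Routing via Multiroute Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-route flow is a mixture of $k$-tuples of edge-disjoint $s$-$t$ paths. Chekuri and Idleman [3] solve the multipath congestion minimization problem by sampling one tuple for each pair. We ask how many distinct paths the mixture has to use. An ordinary flow on $m$ edges needs at most $m$ paths, while the standard decomposition of a $k$-route flow gives up to $km$.

We show that the answer depends on whether edge loads may increase. If they may not, then $\Omega(km)$ paths can be necessary, for every $k\ge2$ and $m\ge 10k^2$. If each load may grow by a factor $1+\varepsilon$, then $(1+\varepsilon)m+(k/\varepsilon)^{O(1)}$ paths suffice in every directed graph. This is an existence result, and the exponent in the additive term is large. Some additive term is unavoidable: there are flows with $k=\Theta(m^{3/4})$ that need $\Omega(m^{5/4}/\log^2m)$ paths even when loads may grow by any fixed factor.

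**Keywords and phrases** multipath routing, multiroute flows, flow decomposition, candidate paths

## 1 Introduction

In multipath congestion minimization, each source-sink pair of a directed graph must be joined by $k$ edge-disjoint paths, and the largest number of paths on an edge is to be minimized. Srinivasan [13] treated the case in which every pair comes with a list of disjoint candidate paths. Doerr et al. [5] obtained their lists from an ordinary path decomposition of a fractional solution. Chekuri and Idleman [3] observed that paths chosen from such a list need not be disjoint. They decomposed the fractional solution into disjoint $k$-tuples instead, after which independent rounding in the style of [12] applies.

**Candidate paths:** The repair in [3] lengthens the lists. An ordinary decomposition has at most $m$ paths, where $m$ is the number of edges. A multiroute decomposition has up to $m$ tuples, and hence up to $km$ paths. Since each candidate path has to be stored or set up in the network, it is natural to ask whether the factor $k$ is needed.

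A *unit $k$-route flow* is an $s$-$t$ flow $x$ of value $k$ with $0\le x_e\le1$ for every edge $e$. An *$\alpha$-list* for $x$ is a set of $s$-$t$ paths that supports a distribution over $k$-tuples of edge-disjoint paths, in which each edge $e$ is used with probability at most $\alpha x_e$. Every unit $k$-route flow has a $1$-list of size at most $km$. We know of no better upper bound in earlier work, even for constant $\alpha>1$, and of no superlinear lower bound.

**Our contribution:** For $\alpha=1$ the bound $km$ is tight once $m$ is large compared with $k$.

► **Theorem 1.** *For all integers $q\ge k\ge2$ there is a unit $k$-route flow in an acyclic graph with at most $10q^2$ edges for which every $1$-list has at least $(k-1)q^2$ paths.*

In particular, the method of [5] cannot always be repaired, with its marginals preserved, by choosing a better decomposition into $m$ paths. Our main result is that a little slack removes the factor $k$.

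► **Theorem 2.** *For $0<\varepsilon\le1/2$, every unit $k$-route flow in a directed graph with $m$ edges has a $(1+\varepsilon)$-list of size at most $(1+\varepsilon)m+(k/\varepsilon)^{O(1)}$.*

The distribution has a simple form. One first picks a family of $k$ edge-disjoint subgraphs, and then picks one listed path in each subgraph independently. Applied to each pair, the theorem shows that the LP of [3] loses only a factor $1+\varepsilon$ when restricted to suitable lists of this size.

The leading term is optimal up to a factor $1+O(\varepsilon)$, as the uniform flow on $m$ parallel edges shows. The additive term cannot be dropped.

► **Theorem 3.** *For every integer $R\ge2$ and $k=2R^3$ there is a unit $k$-route flow in an acyclic graph with $O(R^4)$ edges for which, for every $\alpha\ge1$, every $\alpha$-list has $\Omega(R^5/(\alpha\log^2R))$ paths.*

We do not determine the best exponent in Theorem 2, and we make no claim about running time.

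**Related work:** Decompositions into $k$-tuples go back to Kishimoto [10] and Aggarwal and Orlin [1]. Idleman [8] studies how quickly they can be computed. Short path lists for ordinary flows are studied in [7, 15].

Our proof borrows three ideas. Maximum-entropy distributions on matchings were used for rounding by Asadpour and Saberi [2]. Lemma 5 is the path-switching argument of Jerrum, Sinclair and Vigoda [9]. Lemma 6 is in the spirit of Győri's cascades [6] and of the rerouting arguments for confluent flows [4] and network coding [11].

## 2 Background on multiroute flows

A vector in $[0,1]^E$ whose net outflow at every node is an integer is a convex combination of $0/1$ vectors with the same net outflows. For acyclic flows this gives the following fact, where the bound on the number of tuples is Carathéodory's theorem.

► **Theorem 4** ([10, 1]). *An acyclic unit $k$-route flow is a convex combination of at most $m$ tuples of $k$ edge-disjoint $s$-$t$ paths.*

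**Degree three:** For the upper bound we cancel directed cycles and delete edges without flow. We add $k$ sources with a unit edge each into $s$, and $k$ sinks with a unit edge each from $t$.

At each original node, lay out the incoming flows as consecutive intervals, and do the same for the outgoing flows. Join an incoming edge to an outgoing edge when their intervals overlap, and let the join carry the length of the overlap. Attach the joins at each end of an edge by a binary tree.

The result is an acyclic graph $D$ with $O(m)$ edges and total degree at most three. It contains the original edges, and all its loads are at most one. A *flow* in $D$ is a vector in $[0,1]^{E(D)}$ with net outflow $1$ at each source, $-1$ at each sink and $0$ elsewhere. A *routing* is an integral flow. It consists of $k$ node-disjoint paths.

**Two operations:** Given edge costs and an edge set $H$, we can push flow around undirected cycles until the fractional edges of $H$ form a forest. This need not increase the cost, and it changes no edge outside $H$. We call it *cancelling cycles in $H$*.

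Next, suppose that the net outflows of $x\in[0,1]^{E(D)}$ are wrong by at most $\iota<1$ in total. Then there is a flow $x'\le x/(1-\iota)$. To see this, route the errors through a new node, decompose into $0/1$ vectors, and discard those that use the new node. We call this *repairing* $x$.

**Residual graphs:** For an edge set $B$, the *residual graph* reverses the edges of $B$. The *residual vector* of $x$ equals $1-x_e$ on $B$ and $x_e$ elsewhere. *Switching* along a residual path removes its reversed edges from $B$ and adds its other edges.

We need two lemmas. In the first, superscripts indicate deleted rows and columns.

► **Lemma 5.** *For a nonnegative square matrix $A$, rows $u\ne u'$ and columns $v\ne v'$,*
$$\operatorname{per}A\cdot\operatorname{per}A^{uu',vv'}\le \operatorname{per}A^{u,v}\operatorname{per}A^{u',v'}+\operatorname{per}A^{u,v'}\operatorname{per}A^{u',v}.$$

**Proof.** Superimpose a perfect matching and a matching that misses exactly $u,u',v,v'$. The alternating path starting at $u$ ends at $v$ or $v'$. Exchanging the two matchings along this path maps terms on the left injectively to equal terms on the right. ◀

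The second lemma turns residual reachability into reachability along unused edges.

► **Lemma 6.** *Let $H$ be acyclic, let $Y$ be a union of $\kappa$ edge-disjoint paths in $H$, and let $S$ be the set of nodes reachable from a node $a$ in the residual graph of $Y$. There are at most $\kappa+1$ pairs $(Y_i,z_i)$, each an edge set and a node, with the following properties.*

1. *$Y_i$ agrees with $Y$ outside $H[S]$. Its net outflows are those of $Y$ plus one unit sent from $a$ to $z_i$.*
2. *Every node of $S$ is reachable from some $z_i$ by a directed path of $H[S]$ that has no edge of $Y_i$.*

**Proof.** No edge of $Y$ enters $S$, so each of its paths meets $S$ in a prefix. We may therefore assume $H=H[S]$. The number of residual arcs leaving a node set depends only on the net outflows. Hence replacing $Y$ by a set $Y'$ with the same net outflows preserves residual reachability.

A *plan* consists of such a set $Y'$, a decomposition of it into at most $\kappa$ paths, and a sequence $P_1,\dots,P_r$ of some of these paths, each with a marked node $t_i$. The *prefix* of $P_i$ is its part up to $t_i$. Edges outside $Y'$ are *free*. Let $R_i$ be the set reachable by free edges from $a$ and from the prefixes of $P_1,\dots,P_i$. We require $t_i\in R_{i-1}$ for all $i$. An edge is *covered* if it lies on a prefix, or if it is free and its tail is in $R_r$. Choose a plan that covers as many edges as possible.

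The *level* of $v\in R_r$ is the least $i$ with $v\in R_i$. Such a node has a *connector*: a free path to $v$ from the prefix of $P_i$, or from $a$ if $i=0$. All nodes of the connector have level $i$. If $i>0$, take next a connector of $t_i$, and continue down to level zero. This gives the *chain* of $v$. Its connectors lie on different levels and are disjoint.

We claim that $R_r=S$. Otherwise some edge of $Y'$ that is not on a prefix has its head $t'$ in $R_r$. Let $P$ be its path.

If $P$ is not in the sequence, append it with mark $t'$. If $P=P_j$ and level $j$ is not on the chain of $t'$, list the paths of the chain first, then $P$ with mark $t'$, then the rest in their old order. In both cases more edges are covered.

Otherwise let $P^0=P_j,P^1,\dots,P^n$ be the paths of the chain from level $j$ upward, with marks $t^0,\dots,t^n$. Put $P^{n+1}=P^0$ and $t^{n+1}=t'$. Let $C_\ell$ be the connector from a node $e_\ell$ of $P^\ell$ to $t^{\ell+1}$. Replace these paths by
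$$Q_\ell=P^\ell[\,\cdot\,,e_\ell]\;C_\ell\;P^{\ell+1}[t^{\ell+1},\,\cdot\,],\qquad 0\le\ell\le n,$$
and mark $Q_\ell$ at $t^{\ell+1}$. This frees $P^0[e_0,t']$, and it frees $P^\ell[e_\ell,t^\ell]$ for $\ell\ge1$.

List $P_1,\dots,P_{j-1}$, then $Q_n,\dots,Q_0$, then the remaining paths in their old order. The set $R_{j-1}$ does not shrink, since the newly used edges have level at least $j$. The freed part of $P^0$ leads from $t^0\in R_{j-1}$ to the mark of $Q_n$. The freed part of $P^\ell$ leads from the prefix of $Q_\ell$ to the mark of $Q_{\ell-1}$. The connectors now lie on prefixes, so whatever was reached through them is still reached. Thus we have a plan that covers all previously covered edges and also $P^0[t^0,t']$. This contradiction proves the claim.

Put $(Y_0,z_0)=(Y',a)$. For $i\ge1$, let $z_i$ be the first node of $P_i$. Follow the chain of $t_i$ from $a$, moving forward on connectors and backward on prefixes, and continue backward from $t_i$ to $z_i$. Obtain $Y_i$ from $Y'$ by switching along this route. The prefix of $P_i$ is now free, and the newly used edges have level below $i$. Hence $z_i$ reaches every node of level $i$ by free edges. ◀

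## 3 Short lists via separated flows

A flow in $D$ is *separated* if it is a sum of $k$ unit source-sink flows with edge-disjoint supports. Paths chosen from these $k$ summands are automatically disjoint. A single routing is separated, but it puts load one on edges where $x$ may be tiny. The next lemma spreads that load.

► **Lemma 7.** *There is a constant $c$ such that the following holds for all sufficiently large integers $p$ with $p\ge k$ and $p\ge\ln^2|E(D)|$. Let $x$ be a flow, and let $L$ be an edge set with $x(L)\le p$ and $x_e\le p^{-c}$ on $L$. For all positive edge costs $w$ there is a separated flow $y$, supported within the support of $x$, such that*
$$y_e\le1/p\quad(e\in L),\qquad w\cdot y\le(1+O(1/p))\,w\cdot x .$$

**Proof of Theorem 2.** Let $C$ be a large constant. If $m<(k/\varepsilon)^C$, Theorem 4 suffices. Otherwise put $m'=|E(D)|$ and $p=\lfloor (m')^{1/(c+1)}\rfloor$.

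Decompose $x$ into routings and discard those that use an edge with $x_e<\varepsilon/m'$. This gives a flow $x'\le x/(1-\varepsilon)$ that avoids such edges. Apply Lemma 7 to $x'$ with $L=\{e:x'_e\le p/m'\}$. Every resulting $y$ satisfies $y\le\Lambda x$, where $\Lambda=m'/(\varepsilon p)$.

The separated flows with $y\le\Lambda x$ form a compact set, and the lemma holds for every $w$. By the minimax theorem, some distribution over this set has mean at most $(1+O(\varepsilon))x$. By the Chernoff bound, there are $\nu=O(\Lambda\varepsilon^{-2}\log m)$ separated flows whose average is at most $(1+O(\varepsilon))x$.

Decompose each of their $k\nu$ summands into paths. Consider the linear system in the path weights that requires weight one for each summand and preserves the average load on the $m$ original edges. A basic nonnegative solution uses at most $m+k\nu$ paths. For large $C$ we have $k\nu\le\varepsilon m$.

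Now choose one of the $\nu$ flows uniformly, and choose one path from each of its summands according to these weights. The paths are edge-disjoint and the loads are as required. Rescaling $\varepsilon$ finishes the proof. ◀

The rest of this section proves Lemma 7. We first confine all heavily loaded edges to a narrow subgraph. We then write the flow as a mixture of independent residual paths that rarely collide. Finally, Lemma 6 turns bundles of residual paths into bundles of directed paths.

Normalize $w\cdot x=1$, delete edges without flow, and fix a topological order. Call the edges of $L$ *light* and the others *heavy*. We choose small parameters $\eta$, $\zeta$ and $p^{-c}$ in this order, each a fixed negative power of $p$. We write *poly* for a polynomial bound in $p$ that is independent of the parameters not yet chosen.

### 3.1 A narrow subgraph

**Lanes and pieces:** Cancel cycles in the heavy edges, and let $F$ be the resulting forest of fractional heavy edges. By Markov's inequality, some routing in a decomposition of $x$ has cost at most $3$ and at most $3p$ light edges. Deleting those light edges leaves at most $4p$ disjoint paths, possibly trivial. We call them *lanes* and denote their edge set by $B$.

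Let $f$ be the residual vector of $x$ with respect to $B$. It is conserved except at ends of lanes, and its total supply is at most $3p$. Its heavy part lies in $F$ and decomposes into residual paths of total weight at most $4p$.

On each of these paths, the part from the first reversed edge through the last reversed edge is a *middle piece*. The remaining parts are *outer pieces*. A path with no reversed edge is a single outer piece. Let $g$ be the weighted sum of the middle pieces, and put $h=f-g$. Then $h$ consists of the light edges and of outer pieces of total weight at most $8p$. It is conserved at all nodes not on lanes.

**Sampling:** Put $\sigma=p^{-8}$. Split the pieces into copies of weight at most $\sigma$, and sample each copy independently with probability equal to its weight divided by $\sigma$. Let $g'$ be $\sigma$ times the sum of the sampled middle pieces.

The sampled pieces and the reversed lanes are called *tracks*. Let $N$ be the subgraph of $D$ formed by their nodes and edges. Edges not in $N$ are *outside edges*; they include all light edges. With probability $1-O(p^{-2})$, the following statements hold.

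- The number of tracks and the cost $w(N)$ are poly.
- Every outside edge has $f_e\le p^{-7}$.
- We have $|g'_e-g_e|\le p^{-3}$ on every edge.
- The net inflow of $g'-g$ into every prefix of a reversed lane is at most $p^{-3}$ in absolute value.

The first statement follows from Markov's inequality. For the second, a heavy edge with $f_e>p\sigma$ is missed with probability at most $e^{-p}$. The last two follow from Bernstein's inequality, since the summands are bounded by $\sigma$ and the variances by $4p\sigma$.

A track crosses any cut of the topological order backward at most $k$ times, and hence crosses it at most $2k+1$ times in all. So each such cut contains poly edges of $N$.

Decompose the part of $h$ on outside edges into *connections*. These are directed paths with both ends in $V(N)$ and no interior node in $V(N)$. Their total weight $\rho$ is poly. Indeed, an outer piece meets each sampled piece in a subpath, because both lie in $F$. By the degree bound, it passes through a lane node only if that node is an end of the lane. So it leaves $V(N)$ poly times.

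**Windows and regions:** The *mass* of $v\in V(N)$ is the $h$-weight of its outside edges plus the cost of its edges in $N$. Other nodes have mass zero. The total mass is poly. For $\theta>0$, partition the topological order greedily into poly$/\theta$ intervals, each of which is a single node or has mass at most $\theta$. We call these intervals *$\theta$-windows*.

Take the $\eta$-windows. A *stretch* is a maximal subpath of a track within a window. In each window $I$ with more than one node, partition $V(N)\cap I$ into *regions*. Two nodes share a region if they are reachable from the first nodes of exactly the same stretches, using residual arcs of $N[I]$.

Along a stretch, this set of first nodes can only grow. Hence only poly edges of $N$ fail to have both ends in one region. Also, only poly nodes of $N$ lie in no region.

**Separating entries from exits:** Assign each node of $N$ a *home* track containing it. Label each region *entry* or *exit*, independently and uniformly. Modify the connections as follows.

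- Suppose a connection from $a$ to $b$ has both ends in one region. Let $a^\circ$ be the first node of the stretch of the home track of $a$ that contains $a$. Replace the connection by a residual path of $N$ from $a^\circ$ to $b$ within the window. Such a path exists by the definition of a region.
- Delete any other connection if it starts in an entry region or ends in an exit region. If it survives, divide its weight by its survival probability, which is at least $1/4$.

Charge the resulting conservation errors to home tracks, and charge the error at $a^\circ$ to the home track of $a$. Along any prefix of a track, the errors of the first rule sum to at most $\eta$ in absolute value.

The errors of the second rule have mean zero. Changing one label changes a prefix sum by at most $4\eta$, and the squares of these changes sum to at most $32\rho\eta$. By the bounded differences inequality, with probability $1-O(p^{-2})$ all prefix sums of both rules together are at most $\beta=\eta+\sqrt{p\rho\eta}$ in absolute value.

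Errors on a track whose prefix sums are at most $\beta$ can be moved to its ends. On each arc, send $\beta$ plus the total excess inflow of the preceding nodes. This adds between $0$ and $2\beta$ to each arc and leaves a total error of at most $3\beta$.

Apply this correction on all tracks. Also replace $g$ by $g'$, and apply the same correction on the reversed lanes with $p^{-3}$ in place of $\beta$. Choose $\eta$ so small that the replacement paths and the $\beta$-corrections contribute at most $p^{-4}$ to any load, to the total cost and to the total error.

On $N$, the new residual vector differs from $f$ by at most $\delta=4p^{-3}$. Multiply the whole vector by $1-\delta$, so that it lies in $[0,1]$. Its total conservation error is now $O(p^{-2})$. Convert it back to edge loads and repair it, obtaining a flow $x'$.

The cost on $B$ grew by at most $2\delta\,w(B)$ before the repair. Off $B$, the sampling and the second rule preserve expected cost. By Markov's inequality, they add at most $1/p$ with probability $\Omega(1/p)$, which exceeds the probability that any earlier statement fails. We fix an outcome in which all these statements hold. Then:

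- $w\cdot x'\le1+O(1/p)$;
- $x'_e\le5h_e$ on outside edges;
- no outside edge with positive flow leaves a node of an entry region or enters a node of an exit region.

### 3.2 Independent residual paths

Cancel cycles in the edges of $N$ within each region. From a decomposition of $x'$, choose a routing with only poly outside edges incident to $V(N)$. Let $B'$ be its set of edges in $N$.

Let $f'$ be the residual vector of $x'$ with respect to $B'$, and keep only the arcs with $f'>0$. The net outflows of $f'$ are integers, and only poly of them are nonzero. Within each region, the remaining arcs of $N$ form a forest.

**Pins:** Call a node of $N$ *special* if it lies in no region, has nonzero net outflow, or is an end of an edge of $N$ that is not contained in a region. There are poly special nodes.

In an entry region, every other non-isolated node has an outgoing arc, and all its outgoing arcs lie in the forest. A forest has fewer arcs than nodes, so its nodes of outdegree at least two are no more numerous than its non-isolated nodes of outdegree zero. The latter are special. Declare the former special too. In exit regions, do the same with indegrees.

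A *pin* is an arc with a special end. We also add a dummy pin with only a head for each unit of supply, and one with only a tail for each unit of demand. The number $j$ of pins is poly. A non-isolated, non-special node has a unique outgoing arc if it is in an entry region, and a unique incoming arc if it is in an exit region.

Consider a walk of non-pin arcs that contains an outside arc. It has three consecutive parts: a walk in an exit region, a directed path of outside arcs, and a walk in an entry region. The first and last parts may be empty. It follows that the non-pin arcs contain no directed cycle.

A *configuration* consists of three items:

1. a set of pins that includes all dummy pins;
2. a bijection from the chosen pins that have heads to those that have tails, whose pairs $(u,v)$ are called *links*;
3. for each link $(u,v)$, a path of non-pin arcs from the head of $u$ to the tail of $v$.

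Paths of different links never share a non-special node of $N$. If they did, the unique arcs would lead them to the same first pin or the same last pin. So a configuration uses each arc of $N$ at most once, though it may use an outside arc repeatedly.

Define the cost of a configuration as $w(B')$, plus the cost of its forward arcs, minus the cost of its reversed arcs. This cost is nonnegative.

**The distribution:** Every $0/1$ vector in a decomposition of $f'$ is the load vector of a configuration. Give each arc a positive weight, and choose a configuration with probability proportional to the product of the weights of its arcs, counted with multiplicity.

As the weights vary, the mean load vector ranges over the relative interior of the convex hull of all load vectors [14, Theorem 3.3]. We can therefore choose weights for which the mean $\tilde f$ satisfies $\tilde f\le2f'$ and the mean cost is $1+O(1/p)$. In particular, $\tilde f\le10h$ on outside edges.

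Given the links, their paths are independent. The path of the link $(u,v)$ has a distribution $\pi_{uv}$ that depends only on $u$ and $v$. Let $\omega_{uv}$ be the probability that this link is present.

► **Lemma 8.** *The expected number of pairs of links whose paths share an arc is $O(p^{-6})$.*

**Proof.** Let $A_{uv}$ be the total weight of the paths for $(u,v)$, including the weight of $u$. Add $1$ to $A_{uu}$ for each non-dummy pin $u$, to represent not choosing it. The total weight of all configurations is then $\operatorname{per}A$. Put $M_{uv}=\operatorname{per}A^{u,v}/\operatorname{per}A$.

Fix a node $z\notin V(N)$ and an arc $e$ leaving it. Let $\alpha_u$ be the total weight of paths from $u$ to $z$, including the weight of $u$. Let $\gamma_v$ be the total weight of paths from $z$ to the tail of $v$. Let $\gamma^e_v$ count only those for which the arc after $z$ is $e$, possibly with $e=v$. The mean load of $e$ and the mean throughput of $z$ are
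$$\tilde f_e=\sum_{u,v}\alpha_u\gamma^e_vM_{uv},\qquad t_z=\sum_{u,v}\alpha_u\gamma_vM_{uv}.$$
By Lemma 5, the expected number of ordered pairs of distinct links, the first using $e$ and the second visiting $z$, is at most
$$\sum_{u,v,u',v'}\alpha_u\gamma^e_v\,\alpha_{u'}\gamma_{v'}\,(M_{uv}M_{u'v'}+M_{uv'}M_{u'v})=2\tilde f_et_z. \tag{1}$$
The same bound holds for an arc entering $z$.

Root the trees of $F$. If $z\notin V(N)$ has a parent edge, let $E_z$ consist of the other edges that enter $z$ or that leave $z$, according as the parent edge enters or leaves $z$. If $z$ has no parent edge, let $E_z$ consist of its incoming edges. An outer piece that uses an edge of $E_z$ has $z$ as its node nearest the root. Counting the light edges as well, we get $\sum_zh(E_z)\le10p$.

Suppose two paths share an arc. Then they share a node off $V(N)$. Move from it toward the root for as long as both links use the parent edge. We stay off $V(N)$, because the two links share no non-special node of $N$ and cannot use a pin in the same role. So we stop at a node $z$ visited by both links, where one of them uses an edge of $E_z$.

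Since $t_z=O(p^{-7})$, summing (1) over all $z$ and all $e\in E_z$ proves the lemma. ◀

### 3.3 Assembling a separated flow

Take the $\zeta$-windows. We sample in stages. First sample the links, and then sample a *coarse class* of paths for each link, as follows.

A path with no outside arc is determined by its link and forms its own class. For any other path, let $a$ and $b$ be the first and last nodes of its outside part. Let $a^*$ be the earliest node such that the subpath from $a^*$ to $a$ stays in the window of $a$. Define $b^*$ symmetrically, as the latest node after $b$. The coarse class of the path is the pair $(a^*,b^*)$.

The unique arcs in the regions determine the parts of the path before $a^*$ and after $b^*$. Call these its *fixed parts*. The node $a^*$ is the first node of the path or an end of an edge of $N$ between windows, and symmetrically for $b^*$. Hence each link has poly coarse classes.

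A link *occupies* the window of $a$ if $a\in V(N)$, and the window of $b$ if $b\in V(N)$. Given that the link $(u,v)$ is present, it occupies a given window with more than one node with probability at most $10\zeta/\omega_{uv}$. By independence, two different links occupy the same such window with probability $O(j^4\zeta)$. Choose $\zeta$ so that this probability is at most $p^{-2}$. When this event occurs we declare failure, and leave the classes unrefined in the next stage.

**Freeing paths:** Obtain $Y$ from $B'$ by switching along the chosen pins, the fixed parts, and the paths with no outside arc. Then $Y$ has the net outflows of a routing, except that each remaining link still has to send one unit from its $a^*$ to its $b^*$. So $Y$ is a union of at most $k+j$ paths. For every window $I$, the set $Y\cap N[I]$ is a union of at most $k+2j$ paths.

Consider a remaining link. Let $S$ be the set reachable from $a^*$ in the residual graph of $Y$, using only edges of $N$ within the window of $a^*$. Let $S'$ be the set that reaches $b^*$ in the same sense. If $a^*$ or $b^*$ is off $V(N)$, the corresponding set is just that node. Every path of the coarse class has $a\in S$ and $b\in S'$.

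If $S$ meets $S'$, switch $Y$ along a residual path from $a^*$ to $b^*$ within their common window. This link is then finished.

Otherwise apply Lemma 6 to $S$, and apply it with all directions reversed to $S'$. Refine the coarse class according to the first pair $(Y_i,z_i)$ that serves $a$ and the first pair $(Y'_{i'},z'_{i'})$ that serves $b$. Sample one of these *fine classes* with its conditional probability, and make the two corresponding changes to $Y$.

Changes for different links take place in different windows. The two changes for one link take place in disjoint node sets. So the changes do not interfere.

Finally, for every link draw $p$ independent paths from $\pi_{uv}$, conditioned on its class. The refinements depend only on the links and the coarse classes. Therefore, taking any one of the $p$ samples from each link gives exactly the distribution of Section 3.2.

**Excluding bad events:** By Lemma 8, samples of two different links share an arc with probability $O(p^2\cdot p^{-6})$. A light pin is chosen with probability at most $10jp^{-c}$.

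It remains to consider two samples of the same link that share a light edge. Let $Q$, which is poly, bound the number of classes of a link. Put $\tau=p^{-c/3}$. The probability that some link is present with a class $\mathcal C$ satisfying $\omega_{uv}\pi_{uv}(\mathcal C)<\tau$ is at most $j^2Q\tau$.

In any other class, a given light edge is used with probability at most $10p^{-c}/\tau$, and the expected number of light edges is at most $10p/\tau$. So two given samples share a light edge with probability at most $100p\tau$. Choose $c$ so large that all these events together have probability $O(p^{-2})$.

The average cost of the $p$ sampled configurations is nonnegative and has mean $1+O(1/p)$. By Markov's inequality, some outcome avoids all bad events and has average cost $1+O(1/p)$. Fix such an outcome.

**The flow:** For each unfinished link, add a virtual edge from $z_i$ to $z'_{i'}$. By Lemma 6, the outside part of each of its samples extends to a directed path from $z_i$ to $z'_{i'}$. The added edges lie in $N[S]$ and $N[S']$ and avoid the modified $Y$. In particular, the virtual edge respects the topological order.

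The modified $Y$ together with the virtual edges is an acyclic integral flow. It therefore consists of $k$ edge-disjoint source-sink paths. Replace each virtual edge by the average of its $p$ directed paths, and call the result $y$.

The paths of different links are edge-disjoint from each other and from $Y$, so $y$ is separated. A light edge lies on at most one sampled path, so its load is at most $1/p$. Finally, $y$ exceeds the average of the sampled configurations only on edges of $N$ inside the at most $2j$ occupied windows. These edges cost at most $2j\zeta=O(1/p)$ in total. This proves Lemma 7. ◀

## 4 Lower bounds

Both constructions use the following permutations. For positive integers $q$ and $g$, let $n=2qg$. For $a\in\{g,2g,\dots,qg\}$ and $b\in\{(q+1)g,\dots,2qg\}$, define a permutation of $\{1,\dots,n\}$ by
$$\pi_{ab}(a)=b,\qquad \pi_{ab}(i)=i-1\ \ (a<i\le b),\qquad \pi_{ab}(i)=i\ \text{ otherwise}.$$
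A pair $(i,i')$ is *allowed* if some $\pi_{ab}$ maps $i$ to $i'$. The pairs $(a,b)$ are called *chords*.

Every permutation that uses only allowed pairs is one of the $\pi_{ab}$. Indeed, it maps $qg+1$ to $qg$, and this is the only allowed pair that crosses the middle downward. So it uses exactly one chord. All its other moves are unit steps downward, which forces the stated cycle.

### 4.1 Exact loads

**Proof of Theorem 1.** Take $g=k$ and nodes $1,\dots,n+k$. For each allowed pair $(i,i')$, add an edge from $i$ to $i'+k$. Apart from the chords, these edges have length $k$ or $k-1$; call the latter *short*. Join $s$ to the first $k$ nodes and the last $k$ nodes to $t$. Split each numbered node into two nodes joined by an edge. The graph is acyclic and has at most $q^2+6qk+3k\le10q^2$ edges.

Each $\pi_{ab}$ gives $k$ disjoint paths that cover all nodes. Let $x$ be the average of these $q^2$ tuples.

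A distribution with load at most $x$ has load exactly $x$, since the difference is a nonnegative circulation in an acyclic graph. So each of its tuples covers all nodes and corresponds to some $\pi_{ab}$. Every chord has positive load, so all $q^2$ permutations occur.

In the tuple of $\pi_{ab}$, consider one of the $k-1$ paths that avoid the chord. Its steps have length at most $k$, so it visits both $(a,a+k]$ and $(b-k,b]$. Its first short edge therefore starts in the former interval, and its last short edge starts in the latter. Since $a$ and $b$ are multiples of $k$, the path determines both of them. Hence all $(k-1)q^2$ of these paths are distinct. ◀

### 4.2 Approximate loads

**Proof of Theorem 3.** Take $q=R$ and $g=R^2$, so that $n=k$. Place $R$ copies of the bipartite graph of allowed pairs in series. Connect consecutive copies by perfect matchings. Attach $s$ to the first copy and $t$ to the last by $k$ edges each. The graph has $O(R^4)$ edges.

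Let $x$ equal one on the connecting edges and equal the average of the $\pi_{ab}$ in each copy. Every tuple of $k$ disjoint paths uses all connecting edges. It is therefore specified by one chord $(a_r,b_r)$ in each copy $r$.

For two tuples, put $\delta_r=(|a_r-a'_r|+|b_r-b'_r|)/k$. Their permutations in copy $r$ differ in at least $\delta_rk$ positions. Call the tuples *far* if $\sum_r\delta_r\ge A$, where $A=8\ln k$.

Choose the connecting matchings independently and uniformly, and number the edges at $s$ at random. Fix two far chord sequences and $R$ edge numbers at $s$. The $R$ paths with these numbers coincide in the two tuples with probability at most $\prod_r(1-\delta_r)^R\le k^{-8R}$. There are at most $R^{4R}k^R$ such choices. So we can fix the matchings in such a way that far tuples share fewer than $R$ paths.

Now take a distribution with load at most $\alpha x$, and fix a tuple. Any tuple that is not far from it has $\delta_r<2A/R$ in at least half of the copies. In each copy at most $(8A+1)^2$ chords are this close, and each is used with probability at most $\alpha/R^2$. By Markov's inequality, the tuples that are not far from the fixed one have total probability at most
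$$\theta=2\alpha(8A+1)^2/R^2.$$

We can therefore greedily select $\ell=\lceil1/\theta\rceil\le R^2$ pairwise far tuples from the support. They contain at least
$$k\ell-R\binom{\ell}{2}\ \ge\ \frac{k\ell}{2}=\Omega\!\left(\frac{R^5}{\alpha\log^2R}\right)$$
distinct paths. ◀

## References

1. C. C. Aggarwal and J. B. Orlin. On multiroute maximum flows in networks. *Networks*, 39(1):43–52, 2002.
2. A. Asadpour and A. Saberi. An approximation algorithm for max-min fair allocation of indivisible goods. *SIAM Journal on Computing*, 39(7), 2010.
3. C. Chekuri and M. Idleman. Congestion minimization for multipath routing via multiroute flows. In *SOSA*, 2018.
4. J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54(4), 2007.
5. B. Doerr, M. Künnemann, and M. Wahlström. Randomized rounding for routing and covering problems: Experiments and improvements. In *SEA*, pages 190–201, 2010.
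6. E. Győri. On division of graphs to connected subgraphs. In *Combinatorics (Keszthely, 1976)*. North-Holland, 1978.
7. T. Hartman, A. Hassidim, H. Kaplan, D. Raz, and M. Segalov. How to split a flow? In *INFOCOM*, 2012.
8. M. Idleman. Approximation algorithms for the minimum congestion routing problem via $k$-route flows. Master's thesis, University of Illinois, 2017.
9. M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4), 2004.
10. W. Kishimoto. A method for obtaining the maximum multiroute flows in a network. *Networks*, 27(4):279–291, 1996.
11. M. Langberg, A. Sprintson, and J. Bruck. The encoding complexity of network coding. *IEEE Transactions on Information Theory*, 52(6), 2006.
12. P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.
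13. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, pages 588–597, 2001.
14. M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2), 2008.
15. G. Zuzic, B. Haeupler, and A. Roeyskoe. Sparse semi-oblivious routing: Few random paths suffice. In *PODC*, 2023.
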